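\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\def\proof{\noindent{\sl Proof.\ \ }}
\def\qed{\hfill$\Box$\medskip}
\def\explain{\Rightarrow}
\def\forget{\mathrm{forget}}
\def\true{{\sf true}}
\def\NP{{\sf NP}}
\def\coNPpoly{{\sf coNP/poly}}
\def\poly{\mathrm{poly}}
\def\val{\mathrm{val}}
\def\Wide{\mathit{Wide}}
\def\Cell{\mathit{Cell}}

\title{The size of abductive forgetting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}

Abductive forgetting produces a set of explanations. Liberatore represents it
by a formula when one exists, and by a default theory in all cases. Both
constructions enumerate the explanations. This article shows how far they can be
shortened. Forgetting a single variable from a set of clauses of size $O(n^2)$
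may give a result that is supported by a set of clauses over the $n$ remaining
variables, but by none with fewer than $2^{(1-o(1))n}$ clauses. This bound is
unconditional and matches enumeration. If auxiliary variables are allowed,
every supported result has a polynomial-size formula if and only if
$\NP \subseteq \coNPpoly$; one forgotten variable is again enough for the lower
bound. With one manifestation, default theories over the remaining variables
pay a factor $2^{O(k)}$ for $k$ forgotten variables, and $2^{\Omega(k)}$ is
necessary under the nonuniform nondeterministic exponential-time hypothesis.
Finally, forgetting from polynomial-size formulae always has Poole, normal or
arbitrary default theories of size $2^{o(n)}$ over the remaining variables
exactly when $\Sigma^p_2/{\sf poly}$ has, respectively, formulae, circuits or
nondeterministic circuits of size $2^{o(n)}$.

\end{abstract}

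\section{Introduction}

Forgetting takes variables out of a knowledge base and preserves what it tells
about the others. Its classical form preserves consequences~\cite{LLM03}.
Abductive forgetting, introduced by Liberatore~\cite{Lib22}, preserves
explanations: the forgotten hypotheses are erased from each explanation, and
what is left of it is kept.

\begin{example}

A worn battery $a$ and a cold engine $h$ explain that a car does not start,
$m$. A heated garage $b$ excludes a cold engine. The formula is
$\{ah \rightarrow m,\ bh \rightarrow \bot\}$. After forgetting $h$, the
hypothesis $a$ explains $m$, while $a$ and $b$ together do not. These are the
explanations of $\{a \rightarrow m,\ ab \rightarrow \bot\}$. Neither of the new
clauses follows from the original ones.

\end{example}

Liberatore gives three representations of the result. The first is a
propositional formula, which does not always exist. When it does, a canonical
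set of clauses $G(S)$ works. The second is a default theory with one default
for each explanation. The third is a formula with new hypotheses, which are in
turn to be forgotten.

The first two may be as large as the set of explanations itself. Whether this
is avoidable is left open in~\cite{Lib22}. So is whether defaults without
prerequisites are enough.

A natural hope is that size is only a problem when many variables are
forgotten. This is so for consequences: eliminating one variable by resolution
at most squares the number of clauses. It is not so for explanations. The
results are as follows, where $n$ is the number of remembered variables.

\begin{description}

\item[Sets of clauses.] Forgetting one variable from a set of clauses of size
$O(n^2)$ may be supported by a set of clauses over the remembered variables and
still require $2^{(1-o(1))n}$ of them. Since $G(S)$ has fewer than $2^n$ clauses
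on these instances, not even the constant in its exponent can be improved. No
assumption is needed (Theorem~\ref{clauses}).

\item[New variables.] With any number of auxiliary variables, every supported
result has a formula of polynomial size if and only if
$\NP \subseteq \coNPpoly$. Unless this containment holds, for every fixed
$k \geq 1$ the result of forgetting $k$ hypotheses may need superpolynomial size
with $k-1$ new hypotheses, although it can be expressed with none
(Theorem~\ref{variables}).

\item[Default logic, few forgotten variables.] With one manifestation,
forgetting $k$ variables from $F$ has a normal default theory of size
$O(4^k|F|)$ over the remembered variables. In the worst case, no default theory
over these variables avoids size $2^{\Omega(k)}$, assuming the nonuniform
nondeterministic exponential-time hypothesis. For normal theories,
$\NP \not\subseteq \coNPpoly$ already excludes polynomial size
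(Theorem~\ref{default-k}).

\item[Default logic, many forgotten variables.] Whether enumeration can be
improved to size $2^{o(n)}$ over the remembered variables, for all formulae of
polynomial size, is equivalent to a question in circuit complexity. Poole's
defaults correspond to formulae, normal defaults to circuits and arbitrary
defaults to nondeterministic circuits (Theorem~\ref{default-n}). The proof also
shows that Poole's defaults always express forgetting.

\end{description}

Section~\ref{section-definitions} recalls the definitions.
Section~\ref{section-clauses} is about sets of clauses,
Section~\ref{section-variables} about new variables and
Section~\ref{section-default} about default logic. Earlier work is compared in
Section~\ref{section-related}, and the remaining questions are in
Section~\ref{section-conclusions}.

\section{Forgetting and its representations}
\label{section-definitions}

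The variables of a formula $F$ are divided into the hypotheses to remember $I$,
the manifestations to remember $C$, the hypotheses to forget $H$, and the
others, called auxiliary. The remembered variables are $V = I \cup C$, and
$n = |V|$. Every variable outside $V$ counts as forgotten. An interpretation is
identified with the set of variables it makes true. The size $|F|$ of a formula
is its number of symbols, and the same goes for default theories. Logarithms
are in base two.

A set of hypotheses explains a nonempty set of manifestations $M$ if its union
with $F$ is consistent and entails $M$.

\begin{definition}

The result of forgetting from $F$ is
\[
\forget(F) = \{E \explain M \mid E \subseteq I,\
\emptyset \neq M \subseteq C,\
E \cup D \mbox{ explains } M \mbox{ for some } D \subseteq H\}.
\]
A formula $G$ {\em expresses} a set of explanations $S$ with $k$ new hypotheses
if $\forget(G) = S$, where $G$ has $k$ hypotheses to forget. It {\em supports}
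$S$ if this holds with $k=0$.

\end{definition}

The two operations of~\cite{Lib22}, focusing and summarizing, both give this
set when explanations are not required to be minimal. A forgotten manifestation
then acts as an auxiliary variable. When $C = \{m\}$, the notation $E \in S$
abbreviates $E \explain \{m\} \in S$.

Three facts from~\cite{Lib22} are used.

\begin{itemize}

\item When $C=\{m\}$, some formula supports $S$ if and only if $S$ is
{\em convex}: $E \subseteq E' \subseteq E''$ and $E,E'' \in S$ imply
$E' \in S$. This is the condition called overreaching monotony.

\item If any formula supports $S$, then $G(S)$ does. For each manifestation
$m$, it contains $E \rightarrow m$ if $E \explain \{m\}$ is in $S$. It contains
$E \rightarrow \bot$ if $E \explain \{m\}$ is not in $S$ while
$E' \explain \{m\}$ is for some $E' \subset E$.

\item Every result of forgetting satisfies {\em consequential monotony}: along
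with $E \explain M$, it contains $E \explain M'$ for every nonempty
$M' \subseteq M$.

\end{itemize}

Circuits have fan-in two. A nondeterministic circuit has additional inputs, and
accepts if some value of them makes it output true. Naming its gates by
variables turns it into a set of clauses of linear size, satisfiable exactly on
the accepted inputs.

Two assumptions appear in the conditional results. The first is
$\NP \not\subseteq \coNPpoly$: unsatisfiability has no nondeterministic
circuits of polynomial size. If it fails, every language in the polynomial
hierarchy has such circuits, and the hierarchy collapses~\cite{Yap83}. The
second is its exponential version. It is the exponential-time
hypothesis~\cite{IPZ01}, strengthened to nondeterministic circuits in the
manner of Carmosino et al.~\cite{CGI16}.

\begin{definition}

The {\em nonuniform nondeterministic exponential-time hypothesis} (nonuniform
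NETH) states that constants $c,\delta>0$ exist such that, for infinitely many
$v$, no nondeterministic circuit of size at most $2^{\delta v}$ accepts exactly
the unsatisfiable ones among the 3-CNF formulae with $v$ variables and at most
$cv$ clauses.

\end{definition}

\section{Sets of clauses}
\label{section-clauses}

A hypothesis $h$ acts in two opposite ways. Adding it helps to entail the
manifestation, but may destroy consistency. Once $h$ is forgotten, a set that
was rejected because of inconsistency may have to be rejected because of lack
of entailment. This forces a part of the formula to be negated, and negating a
set of clauses is expensive.

Let $b$ be even, and let $I$ consist of $t = 2^b$ blocks of $b$ hypotheses
each, numbered $0,\ldots,b-1$ within each block. The only other variables are
the hypothesis to forget $h$ and the manifestation $m$. Therefore, $n = bt+1$.

A block is {\em low}, {\em half} or {\em high} in a set $E \subseteq I$ if $E$
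contains fewer than, exactly or more than $b/2$ of its hypotheses. Fix a
residue $\rho$ such that at least
\[
\frac{1}{b}\binom{b}{b/2} \geq \frac{2^b}{b(b+1)}
\]
subsets of $\{0,\ldots,b-1\}$ of size $b/2$ have sum $\rho$ modulo $b$. A set
$E \subseteq I$ is called:

\begin{itemize}

\item {\em balanced} if all blocks are half;

\item {\em good} if it is balanced and its elements have sum $\rho$ modulo $b$
in every block;

\item {\em deficient} if one block is low and all others are contained in $E$.

\end{itemize}

The formula $F$ is the conjunction of three implications, whose conclusions
refer to the set of true variables of $I$.
\begin{eqnarray*}
\neg h \wedge \neg m &\rightarrow& \mbox{balanced} \\
h \wedge m &\rightarrow& \mbox{good} \\
h \wedge \neg m &\rightarrow& \mbox{deficient}
\end{eqnarray*}

A condition on a single block takes at most $2^b$ clauses of $b$ literals.
Being balanced and being good are conjunctions of $t$ such conditions. Being
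deficient is the conjunction of three requirements: some variable is false; no
two variables in different blocks are both false; every block is either low or
all true. As a result, $F$ can be written as a set of clauses of size $O(n^2)$.

\begin{lemma}
\label{shape}

A set $E$ is in $\forget(F)$ if and only if it is good, or it has a high block
and no low block.

\end{lemma}

\proof The union $F \cup E$ is always consistent, since $I \cup \{m\}$
satisfies it. It has a model with $m$ false exactly when $E$ is contained in a
balanced or a deficient set. This means that $E$ has no high block or has a low
block. Therefore, $E$ explains $m$ exactly when it has a high block and no low
block.

The union $F \cup E \cup \{h\}$ has a model with $m$ false exactly when $E$ has
a low block. If $E$ has none, the union is consistent exactly when $E$ is
contained in a good set, and then $E$ equals that set. Therefore,
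$E \cup \{h\}$ explains $m$ exactly when $E$ is good.~\qed

\begin{theorem}
\label{clauses}

For infinitely many $n$, there is a set of clauses $F$ of size $O(n^2)$ with
$n$ remembered variables, one manifestation and one forgotten variable such
that $\forget(F)$ is supported by a set of fewer than $2^n$ clauses over $V$,
and every set of clauses over $V$ supporting it contains at least
\[
2^{\,n - O(n \log\log n / \log n)}
\]
clauses.

\end{theorem}

\proof By Lemma~\ref{shape}, $S = \forget(F)$ is closed under supersets. It is
therefore convex and supported by $G(S)$, which has at most one clause for each
subset of $I$.

Let $G$ be any set of clauses over $V$ supporting $S$. Since $I \in S$, every
subset of $I$ is consistent with $G$. Consequently, $E \in S$ if and only if no
model of $G$ contains $E$ and has $m$ false. In the rest of the proof, subsets
of $I$ are read as interpretations with $m$ false.

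A good set is in $S$, and therefore falsifies some clause of $G$.

A balanced set $B$ that is not good is not in $S$. Some model of $G$ with $m$
false contains it. All proper supersets of $B$ are in $S$, so none of them is a
model. Therefore, $B$ itself satisfies $G$.

Suppose that two different good sets $E$ and $E'$ falsify the same clause. In a
block where they differ, take $e \in E \backslash E'$ and
$e' \in E' \backslash E$. The clause mentions neither variable, since otherwise
one of the two sets would satisfy it. It is then also falsified by
$(E \backslash \{e\}) \cup \{e'\}$. This set is balanced. It is not good,
because the exchange alters the sum of the block modulo $b$. This contradicts
the previous paragraph.

The clauses of $G$ are thus at least as many as the good sets, which are at
least $2^{bt - t\log(b(b+1))}$. The claim follows from $n = bt+1$ and
$b = \Theta(\log n)$.~\qed

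\section{New variables}
\label{section-variables}

Negating a set of clauses is cheap when auxiliary variables are allowed. This
suggests that they remove the problem. They do not, unless
$\NP \subseteq \coNPpoly$. Neither do new hypotheses, as long as they are fewer
than the forgotten ones.

The reason is that a formula decides whether a set explains $m$ by two
satisfiability tests. With $k$ hypotheses to forget, the tests are $2^{k+1}$.
The next lemma makes them all count, while keeping the result convex.

Fix $k \geq 1$ and let $r = 2^k$. Let $\Gamma$ be the set of clauses of at most
three literals over $v$ variables. The set $X$ contains a pair of hypotheses
$p_{i,\gamma}$ and $q_{i,\gamma}$ for each $1 \leq i \leq 2r$ and
$\gamma \in \Gamma$. The {\em code} of a sequence
$\phi_1,\ldots,\phi_{2r} \subseteq \Gamma$ contains $p_{i,\gamma}$ if
$\gamma \in \phi_i$, and $q_{i,\gamma}$ otherwise. For a code $z$, let
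$\lambda(z)$ be the largest $i \leq 2r$ such that each of
$\phi_1,\ldots,\phi_i$ is satisfiable.

\begin{lemma}
\label{odd}

There is a set of clauses $F$ of size polynomial in $v$, with $X \subseteq I$,
one manifestation, $k$ hypotheses to forget and no auxiliary variable, such
that $\forget(F)$ is convex and contains a code $z$ if and only if $\lambda(z)$
is odd.

\end{lemma}

\proof Let $H = \{h_0,\ldots,h_{k-1}\}$ and
$\val(D) = 1 + \sum_{h_i \in D} 2^i$. This is a bijection from the subsets of
$H$ to $\{1,\ldots,r\}$, increasing with inclusion.

The following two conditions on $z \subseteq X$ and $D \subseteq H$ are in \NP.

\begin{enumerate}

\item $z$ is a code and $\lambda(z) \geq 2\val(D)-1$;

\item either $z$ misses both variables of some pair, or it is a code and
$\lambda(z) \geq 2\val(D)$.

\end{enumerate}

They are therefore equivalent to $\exists Y . \alpha$ and $\exists Y' . \beta$,
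where $\alpha$ and $\beta$ are sets of clauses of polynomial size and $Y,Y'$
are disjoint sets of fresh variables. Let $I = X \cup Y \cup Y'$ and
\[
F = \{\neg m \vee \gamma \mid \gamma \in \alpha\} \cup
    \{m \vee \gamma \mid \gamma \in \beta\} \cup
    \{\neg m \vee \neg y \mid y \in Y'\}.
\]

Suppose that $E \cup D$ explains $m$. Some model containing it has $m$ true.
Hence, $E \cap Y' = \emptyset$ and $E \cap X$ is contained in a code. If this
containment were strict, the second condition would hold and give a model that
contains $E \cup D$ and has $m$ false. Every member of $\forget(F)$ thus has
the form $z \cup Y_0$, where $z$ is a code and $Y_0 \subseteq Y$.

Consider a set of this form. A model with $m$ false contains
$z \cup Y_0 \cup D$ exactly when $\lambda(z) \geq 2\val(D')$ for some
$D' \supseteq D$. This is the same as $\lambda(z) \geq 2\val(D)$, and does not
depend on $Y_0$. Similarly, a model with $m$ true contains $z \cup D$ exactly
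when $\lambda(z) \geq 2\val(D)-1$. Therefore, $z \cup D$ explains $m$ exactly
when $\lambda(z) = 2\val(D)-1$. Such a $D$ exists if and only if $\lambda(z)$
is odd.

For convexity, let $E \subseteq E' \subseteq E''$ with
$E,E'' \in \forget(F)$. All three sets have the above form with the same code.
If $E'' \cup D$ explains $m$, so does $E' \cup D$: consistency passes to
subsets, and entailment only depends on the code and on $D$.~\qed

The following lemma adapts the argument of Kadin~\cite{Kad88} for the Boolean
hierarchy.

\begin{lemma}
\label{kadin}

Let $F$ be as in Lemma~\ref{odd}. If a formula $G$, possibly with auxiliary
variables, expresses $\forget(F)$ with fewer than $k$ new hypotheses, then the
unsatisfiable subsets of $\Gamma$ are recognized by a nondeterministic circuit
of size polynomial in $|G|$ and $v$.

\end{lemma}

\proof For a code $z$, let $a(z)$ be the number of sets $D$ of new hypotheses
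such that $G \cup z \cup D$ is consistent. Let $a'(z)$ be the number of those
such that $G \cup z \cup D \cup \{\neg m\}$ is consistent. Then
$a'(z) \leq a(z) < r$. Moreover, $a'(z) < a(z)$ holds if and only if
$z \in \forget(G)$, that is, if and only if $\lambda(z)$ is odd.

Define the properties $R_0,\ldots,R_{2r-1}$ of codes:
\[
R_{2j}(z) \mbox{ is } a'(z) \geq j, \qquad
R_{2j+1}(z) \mbox{ is } a(z) \geq j+1.
\]
Each is checked nondeterministically by guessing the sets $D$ and a model for
each.

Call an index $i$ {\em reachable} if for all unsatisfiable
$\phi_{i+1},\ldots,\phi_{2r}$ there are satisfiable $\phi_1,\ldots,\phi_i$ such
that the code of the whole sequence satisfies $R_i$. The index $0$ is
reachable. The index $2r-1$ is not, because $a(z)<r$. Take $i$ such that $i$ is
reachable and $i+1$ is not. Fix unsatisfiable $\phi_{i+2},\ldots,\phi_{2r}$ for
which no satisfiable $\phi_1,\ldots,\phi_{i+1}$ give $R_{i+1}$. At least one
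formula is fixed, since $i+2 \leq 2r$.

On input $\phi$, the circuit guesses $\phi_1,\ldots,\phi_i$ with a model of
each. It then checks $R_i(z)$, where $z$ is the code of
$\phi_1,\ldots,\phi_i,\phi,\phi_{i+2},\ldots,\phi_{2r}$.

Every unsatisfiable $\phi$ is accepted, because $i$ is reachable. Suppose that
a satisfiable $\phi$ is accepted. Then $\lambda(z) = i+1$. If $i = 2j$, this
number is odd and $a(z) > a'(z) \geq j$. If $i = 2j+1$, it is even and
$a'(z) = a(z) \geq j+1$. In both cases $R_{i+1}(z)$ holds, contrary to the
choice of the fixed formulae.~\qed

\begin{theorem}
\label{variables}

For every fixed $k \geq 1$ the following are equivalent, where the representing
formulae may contain auxiliary variables.

\begin{enumerate}

\item $\NP \subseteq \coNPpoly$.

\item Whenever $\forget(F)$ is supported by a formula, it is supported by one
of size polynomial in $|F|+n$.

\item Whenever $F$ is a set of clauses with one manifestation and $k$ forgotten
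variables, and $\forget(F)$ is supported by a formula, it is expressed with
fewer than $k$ new hypotheses in size polynomial in $|F|+n$.

\end{enumerate}

\end{theorem}

\proof The second statement implies the third. The third gives nondeterministic
circuits of polynomial size for unsatisfiability by Lemmas~\ref{odd}
and~\ref{kadin}, and hence implies the first.

Assume the first. Membership in $S = \forget(F)$ is in $\Sigma^p_2$. Whether an
interpretation of $V$ satisfies $G(S)$ is then a problem in the polynomial
hierarchy, with input the interpretation, $F$ and the partition of its
variables. By the assumption, it has nondeterministic circuits of polynomial
size. Fix $F$ and the partition in the circuit, and turn it into clauses. The
models of these clauses, restricted to $V$, are the models of $G(S)$. The two
formulae therefore support the same explanations. These are $S$ whenever $S$ is
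supported.~\qed

For $k=1$, the third statement is about supporting the result of forgetting a
single variable. Under nonuniform NETH, Lemma~\ref{kadin} shows that this takes
size $2^{\Omega(v)}$ for infinitely many $v$, while $|F|$ is polynomial in $v$.

\section{Default logic}
\label{section-default}

A default theory $\langle \Delta,W \rangle$ comprises a formula $W$ and a set
of defaults $\frac{P:J}{Q}$, with prerequisite $P$, justification $J$ and
consequent $Q$~\cite{Rei80}. These are arbitrary formulae. A theory $T$ is an
extension if it is equivalent to the outcome of the following process. Start
from $W$, and keep adding the consequent of every default whose prerequisite is
entailed so far and whose justification is consistent with $T$. The default
theory supports $E \explain M$ if some consistent extension of
$\langle \Delta,W \cup E \rangle$ entails $M$. It supports a set $S$ if it
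supports exactly the explanations in $S$.

A default is {\em normal} if $J=Q$, and is then written $P \leadsto Q$. It is a
{\em Poole default} if also $P = \true$~\cite{Poo88}. A {\em derivation} from
$E$ is a sequence of normal defaults where each prerequisite follows from
$W \cup E$ and the earlier consequents. Its outcome is the union of $W \cup E$
and all its consequents. A derivation with a consistent outcome is completed to
an extension by applying defaults as long as consistency permits. Therefore, a
normal theory supports $E \explain M$ if and only if some derivation from $E$
has a consistent outcome that entails $M$.

{\em From now on, default theories only contain the remembered variables $V$},
as the one in~\cite{Lib22} does. Without this requirement, the formula $F$ with
the defaults $\true \leadsto h$ for $h \in H$ supports $\forget(F)$, but
removes nothing.

\subsection{Lower bounds}

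Credulous reasoning in default logic is $\Sigma^p_2$-complete~\cite{Got92}, and
membership in $\forget(F)$ is in $\Sigma^p_2$. Comparing the complexity of the
two problems gives no lower bound.

The bound comes from explanations that contain almost all hypotheses. Few
interpretations extend them, which makes entailment easy. Yet, the choice of
the missing hypotheses carries enough information to encode a hard instance.

Let $I = \{e_{i,a} \mid 1 \leq i \leq t,\ a \in \{0,1\}^b\}$ and $C = \{m\}$,
so that $n = t2^b+1$. A string $x$ of $tb$ bits is split into blocks
$x_1,\ldots,x_t$ of $b$ bits, and is represented by
\[
E_x = I \backslash \{e_{1,x_1},\ldots,e_{t,x_t}\}.
\]
A set $S$ {\em encodes} a Boolean function $f$ if, for every $x$, it contains
$E_x$ exactly when $f(x)$ is true and contains no proper superset of $E_x$.

\begin{lemma}
\label{encode}

Let $\psi$ be a set of clauses over $I \cup U \cup Y$. The function
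$f(x) = \exists U \forall Y . \neg\psi(E_x,U,Y)$ is encoded by $\forget(F)$ for
a set of clauses $F$ of size $O(|\psi|+n+|U|+|Y|)$, with $2|U|+|Y|$ hypotheses
to forget and no auxiliary variable.

\end{lemma}

\proof The hypotheses to forget are $U$, $Y$ and a copy $u'$ of each $u \in U$.
The clauses of $F$ are:
\[
\begin{array}{ll}
\bigvee_a \neg e_{i,a} & \mbox{for } 1 \leq i \leq t, \\
\neg u \vee \neg u'    & \mbox{for } u \in U, \\
\neg m \vee \neg y     & \mbox{for } y \in Y, \\
m \vee \gamma          & \mbox{for } \gamma \in \psi.
\end{array}
\]
The first line makes every proper superset of $E_x$ in $I$ inconsistent. A
model with $m$ true contains $E_x \cup D$ exactly when $D$ is disjoint from $Y$
and contains no pair $u,u'$. Such a set $D$ is a partial assignment to $U$,
where $u'$ forces $u$ to be false. It makes $m$ entailed exactly when
$\psi(E_x,U,Y)$ is unsatisfiable under that partial assignment. Some partial
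assignment has this property if and only if some complete one does.~\qed

An {\em $\exists\forall$-definition} of a function $f$ is a set of clauses
$\psi$ such that $f(x) = \exists U \forall Y . \neg\psi(x,U,Y)$. The families
of functions with definitions of polynomial size form
$\Sigma^p_2/{\sf poly}$. Lemma~\ref{encode} applies to them after a small
change. The variables for the bits of $x$ are moved into $Y$. A clause
$e_{i,a} \vee l$ is added for every literal $l$ of the assignment that gives
value $a$ to block $i$. Under $E_x$, these clauses force the bits to be $x$.

\begin{lemma}
\label{evaluate}

Let a default theory of size $s$ support a set $S$ that encodes $f$.

\begin{enumerate}

\item $f$ has a nondeterministic circuit of size $2^t \poly(s,n)$.

\item If the defaults are normal, $f$ has a circuit of size $2^t \poly(s,n)$,
and $\neg f$ has a nondeterministic circuit of size $\poly(s,n)$.

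\item If they are Poole defaults, $f$ has a formula of size $2^t \poly(s,n)$.

\end{enumerate}

\end{lemma}

\proof Only $2^{t+1}$ interpretations contain $E_x$. They are
$E_{x,K} = E_x \cup \{e_{i,x_i} \mid i \in K\}$ and $E_{x,K} \cup \{m\}$ for
$K \subseteq \{1,\ldots,t\}$. For a fixed $K$, the value of $e_{i,a}$ is true
if $i \in K$, and is the value of $x_i \neq a$ otherwise. The value of any
formula of the theory in any of these interpretations is therefore a formula in
$x$ of size $O(bs)$. These values form its {\em table}. In the presence of
$E_x$, consistency and entailment are checked by scanning tables.

For the first claim, the circuit guesses the table of an extension $T$ and
finds the justifications that are consistent with it. It then runs the process
in the definition of extensions, which ends within $s$ rounds. It accepts if
the outcome has the guessed table, is consistent and entails $m$.

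For the second, let $z$ be a model of the outcome of a derivation from $E_x$
that entails $m$. The same sequence is a derivation from $z \cap I$, and $z$
still satisfies its outcome. Hence, $z \cap I \in S$. Since no proper superset
of $E_x$ is in $S$, the model $z$ is $z_x = E_x \cup \{m\}$.

Call a default {\em admissible} if $z_x$ satisfies its consequent. It follows
that $f(x)$ is true if and only if $z_x$ satisfies $W$ and the closure of
$W \cup E_x$ under the admissible defaults entails $m$. This closure is
computed on tables without guessing.

That the closure does not entail $m$ has a short certificate. It comprises a
set of defaults $\Delta'$ and some models of $W$, $E_x$ and the consequents of
$\Delta'$: one that falsifies $m$, and one that falsifies the prerequisite of
each admissible default outside $\Delta'$. If these models exist, the closure
never applies a default outside $\Delta'$ and does not entail $m$. Conversely,
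the defaults applied in the closure can be taken as $\Delta'$. This gives the
circuit for $\neg f$.

For the third claim, the closure just adds all admissible consequents.
Therefore, $f(x)$ is the following formula, where $Q$ ranges over the
consequents.
\[
W(z_x) \wedge \bigwedge_K \Big( \neg W(E_{x,K}) \vee
\bigvee_Q \big( Q(z_x) \wedge \neg Q(E_{x,K}) \big) \Big)
\]
\qed

\begin{theorem}
\label{default-k}

The following hold for formulae with one manifestation and default theories
over the remembered variables.

\begin{enumerate}

\item Forgetting $k$ variables from $F$ is supported by a normal default theory
of size $O(4^k|F|)$.

\item Under nonuniform NETH, there are $\epsilon>0$ and sets of clauses $F_k$
of size polynomial in $k$, with $k$ forgotten variables, such that for
infinitely many $k$ every default theory supporting $\forget(F_k)$ has size at
least $2^{\epsilon k}$.

\item Unless $\NP \subseteq \coNPpoly$, no polynomial in $|F|+n$ bounds the
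size of the smallest normal default theory supporting $\forget(F)$.

\end{enumerate}

\end{theorem}

\proof For $D \subseteq H$, let $F_D$ be the disjunction of the copies of $F$
obtained by assigning the $k$ forgotten variables in all ways that make $D$
true. Take $W = \true$ and the defaults
\[
(F_D \rightarrow m) \leadsto (F_D \wedge m) \qquad \mbox{for } D \subseteq H.
\]
A derivation that entails $m$ is not empty. If its outcome is consistent, its
first default shows that $F_D \cup E$ is consistent and entails $m$. This means
that $E \cup D$ explains $m$. Conversely, if $E \cup D$ explains $m$, the
default of $D$ alone is such a derivation. This proves the first claim.

For the second, take $c$ and $\delta$ from nonuniform NETH, and let
$g = \lceil 2c/\delta \rceil$. A 3-CNF formula with $k$ variables $Y$ and at
most $ck$ clauses is written as a string $x$ of $t = \lceil ck/g \rceil$
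blocks. Each block value $a$ describes a set $\Gamma_a$ of at most $g$ clauses
in $b = O(\log k)$ bits. As a result, $n$ is polynomial in $k$, while
$t \leq \delta k/2+1$.

Apply Lemma~\ref{encode} with $U = \emptyset$ and
\[
\psi = \{e_{i,a} \vee \gamma \mid
1 \leq i \leq t,\ a \in \{0,1\}^b,\ \gamma \in \Gamma_a\}.
\]
The resulting formula $F_k$ has $k$ forgotten variables, and $\forget(F_k)$
encodes unsatisfiability. By Lemma~\ref{evaluate}, a supporting theory of size
$s$ gives a nondeterministic circuit for it of size
$2^{\delta k/2}\poly(s,k)$. This exceeds $2^{\delta k}$ for infinitely many
$k$, and $s = 2^{\Omega(k)}$ for them.

For the third claim, encode satisfiability with $b=1$. By the second part of
Lemma~\ref{evaluate}, normal theories of polynomial size give nondeterministic
circuits of polynomial size for unsatisfiability.~\qed

By the first claim, the examples of Sections~\ref{section-clauses}
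and~\ref{section-variables} have default theories of size linear in $|F|$.
Default logic is therefore useful even when a supporting formula exists.

\subsection{Upper bounds}

Each of the three translations of $f$ in Lemma~\ref{evaluate} has a converse,
for any number of manifestations. In this subsection, $S$ is any set satisfying
consequential monotony. Its {\em characteristic function} $f_S$ is true on
$z \subseteq V$ when $z \cap I \explain z \cap C$ is in $S$. All theories
constructed have $W = \true$.

\begin{lemma}
\label{poole}

If $f_S$ has a formula $\varphi$, then $S$ is supported by $O(n^2)$ Poole
defaults of total size $|\varphi|\poly(n)$. In particular, Poole defaults
support every result of forgetting.

\end{lemma}

\proof Let $\#I$ and $\#C$ be the numbers of true hypotheses and true
manifestations. Comparing them with a constant takes a formula of polynomial
size. The consequents of the defaults are $\neg w$ for each $w \in V$, and
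\[
Q_{i,j} = (\#I < i) \vee (\#I = i \wedge \#C = j \wedge \varphi)
\qquad \mbox{for } 0 \leq i \leq |I|,\ 1 \leq j \leq |C|.
\]

If $E \explain M$ is in $S$, select $Q_{|E|,|M|}$ and the negations of the
variables outside $E \cup M$. Together with $E$, they have $E \cup M$ as their
only model.

Conversely, let some consequents be consistent with $E$ and entail $M$ with it.
The interpretation $E$ falsifies $M$ and satisfies all selected negations. It
therefore falsifies a selected $Q_{i,j}$, which gives $i \leq |E|$. A model $z$
of the selection and $E$ must then satisfy the second disjunct of $Q_{i,j}$,
with $z \cap I = E$. Hence, $E \explain z \cap C$ is in $S$. So is
$E \explain M$, because $M \subseteq z \cap C$.~\qed

Simulating a circuit requires storing the values of its gates, and no variable
is available for that. Interpretations take their place: a value is stored by
excluding some of them.

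For $Z \subseteq V$, let $\mu_Z$ be the conjunction of literals whose only
model is $V \backslash Z$. Let $\neg Z$ be the conjunction of the negations of
the variables in $Z$.

Given $N \geq 2$ colors, let $r = \lceil \log(N(n+N)) \rceil$, so that
$r \geq 2$. The subsets of $V$ of size $r$ can be colored so that every set of
size $2r$ has subsets of all colors. Indeed, under a random coloring a given
set misses a given color with probability at most
$\exp(-\binom{2r}{r}/N) \leq e^{-(n+N)}$, and $2^n N e^{-(n+N)} < 1$. Fix such
a coloring.

The formula $\Cell_g$ is the disjunction of $\mu_Z$ over the sets $Z$ of color
$g$. An interpretation is {\em wide} if at least $2r$ variables are false in
it, and the formula $\Wide$ states this. Two properties are used repeatedly:

\begin{itemize}

\item a wide interpretation satisfies no $\Cell_g$, but for every color $g$
some superset of it does;

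\item an interpretation with only one false variable satisfies neither $\Wide$
nor any $\Cell_g$.

\end{itemize}

Explanations that leave too few variables false are listed one by one, as
in~\cite{Lib22}. The {\em table defaults} are
$E \leadsto \mu_{V \backslash (E \cup M)}$, for each $E \explain M \in S$ such
that $E \cup M$ is not wide. Let
\[
L = \sum_{j \leq 2r} \binom{n}{j}.
\]
This number bounds both the table defaults and the colored sets.

\begin{lemma}
\label{normal}

If $f_S$ has a circuit of size $s$, then $S$ is supported by a normal default
theory of size $\poly(s,n,L)$, where $r = O(\log(s+n))$.

\end{lemma}

\proof Move the negations to the inputs of the circuit, and give it an input
gate for every literal over $V$. The colors are the gates. The theory contains
the table defaults and the following ones.

\begin{enumerate}

\item $e \leadsto \neg\Cell_g$, if $g$ is the input gate of a hypothesis $e$.

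\item $\true \leadsto \neg\Cell_g \wedge (\Wide \rightarrow l)$, if $g$ is the
input gate of any other literal $l$.

\item $\neg\mu_Z \wedge \neg\mu_{Z'} \leadsto
\neg\Cell_g \wedge (\Wide \rightarrow \neg Z \wedge \neg Z')$, if $g$ is the
conjunction of the colors of $Z$ and $Z'$, or $Z=Z'$ and $g$ is a disjunction
having the color of $Z$ as an input.

\item $\neg\mu_Z \leadsto \Wide \wedge \neg Z$, if the color of $Z$ is the
output gate.

\end{enumerate}

Let $E \explain M \in S$ and $z = E \cup M$. If $z$ is not wide, its table
default is a derivation of $M$. Otherwise, choose a subset of $V \backslash z$
of each color. Using these sets, apply a default for each gate that is true in
$z$, in topological order, and then a default of the fourth kind. All
consequents are true in $z$. They entail $\Wide$, and $\Wide \rightarrow m$ for
every $m \in M$. The explanation is supported.

Conversely, let a derivation from $E$ have a consistent outcome that entails
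$M$. The consequents of the first three kinds hold whenever only one variable
is false. As long as only these are applied, no variable outside $E$ is
entailed. Since $M$ is not empty, the derivation contains a table default or
one of the fourth kind. Consider the first such default.

Suppose it is the table default of $E' \explain M'$. Its prerequisite gives
$E' \subseteq E$, and consistency gives $E \subseteq E'$. The only model of the
outcome is $E \cup M'$. Hence, $M \subseteq M'$ and $E \explain M \in S$.

Suppose it is of the fourth kind. Let $z$ be a model of the outcome, which is
necessarily wide, and let $z' = E \cup (z \cap C)$. By induction along the
derivation, the gate of every earlier default is true in $z'$.

\begin{itemize}

\item For the first kind, $e$ is entailed and is therefore in $E$.

\item For the second, $l$ holds in $z$. It is a negated hypothesis or a literal
over $C$, so it also holds in $z'$.

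\item For the third, the consequent makes $Z$ disjoint from $z$, and hence from
$E$. The interpretation $V \backslash Z$ thus satisfies $E$. It falsifies the
prerequisite, so it falsifies an earlier consequent. As it is not wide, the
part it falsifies is $\neg\Cell_{g'}$, where $g'$ is the color of $Z$. By
induction, $g'$ is true in $z'$. The same holds for $Z'$, and $g$ is true.

\end{itemize}

The last argument also applies to the default of the fourth kind, and shows
that the output is true in $z'$. Hence, $E \explain z \cap C$ is in $S$. So is
$E \explain M$, since $M \subseteq z \cap C$.~\qed

Defaults that are not normal can also guess.

\begin{lemma}
\label{reiter}

If $f_S$ has a nondeterministic circuit of size $s$, then $S$ is supported by a
default theory of size $\poly(s,n,L)$, where $r = O(\log(s+n))$.

\end{lemma}

\proof Write $f_S$ as $\exists Y . \psi$, where $\psi$ is a set of clauses of
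size $O(s+n)$ that includes $w \vee \neg w$ for every $w \in V \cup Y$. The
colors are the literals over $V \cup Y$. The theory contains the table defaults
and the following ones, for every literal $l$, manifestation $m$, clause
$\gamma \in \psi$ and hypothesis $e \in I$.
\[
(1)\ \frac{\true : \Cell_l}{\neg\Cell_{\neg l}} \qquad
(2)\ \frac{\neg\Cell_{\neg m} : \Wide}{m} \qquad
(3)\ \frac{\bigwedge_{l \in \gamma} \neg\Cell_l : \Wide}{\bot}
\]
\[
(4)\ \frac{e \wedge \neg\Cell_e : \Wide}{\bot} \qquad
(5)\ \frac{\neg\Cell_{\neg e} : \Wide \wedge \neg e}{\bot}
\]
The variables $Y$ only name colors, and do not occur in the theory.

Let $E \explain M \in S$. It is enough to support it when $M$ is maximal for
$E$. Let $z = E \cup M$.

If $z$ is not wide, the theory whose only model is $z$ is an extension. The
table default of $z$ generates it. The only other default that may have a
justification true in $z$ is of kind (1), and its consequent is then true in
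$z$.

If $z$ is wide, extend it to a model of $\psi$. Let $T$ be the conjunction of
$E$, $M$ and $\neg\Cell_l$ for all literals $l$ false in this model. Then $z$
satisfies $T$, and $\Cell_l$ is consistent with $T$ exactly when $l$ is true.
The defaults (1) and (2) generate exactly $T$. No default (3) or (4) has its
prerequisite entailed by $T$. A default (5) has it only if $e \in E$, and then
its justification is inconsistent with $T$. The table default of
$E' \explain M'$ would require $E' \subseteq E$ and $z \subseteq E' \cup M'$.
By maximality this gives $E' \cup M' = z$, which is impossible as $z$ is wide.
Therefore, $T$ is an extension.

Conversely, let $T$ be a consistent extension for $E$ that entails $M$. No
default (3), (4) or (5) is applied. The consequents of (1) and (2) hold in
$V \backslash \{e\}$ for every hypothesis $e$, so they make no hypothesis
outside $E$ entailed. If a table default is applied, the first one shows
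$E \explain M \in S$ as in Lemma~\ref{normal}.

Otherwise, $T$ is the conjunction of $E$, the set $M'$ of the manifestations
produced by (2), and some formulae $\neg\Cell_l$. For $m \in C \backslash M'$,
the interpretation $V \backslash \{m\}$ satisfies $T$. Hence,
$M \subseteq M'$. In particular, a default (2) is applied, so $T$ has a wide
model. Its subset $z = E \cup M'$ is wide as well, and therefore satisfies $T$.

Call a literal $l$ alive if $\Cell_l$ is consistent with $T$. By (1), no two
opposite literals are alive. By (3), every clause of $\psi$ contains an alive
literal. The alive literals thus form a model of $\psi$. In it, every $e \in E$
is true by (4). Every other hypothesis is false by (5), whose justification $z$
satisfies. A manifestation is true exactly when it is in $M'$, by (2). This
model extends $z$, so $E \explain M'$ is in $S$. So is $E \explain M$.~\qed

\subsection{Size characterization}

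Enumeration takes up to $2^n$ defaults. The next theorem tells exactly when the
exponent can be made sublinear. In both of its statements, the function hidden
in $o(\cdot)$ may depend on $c$.

\begin{theorem}
\label{default-n}

Consider any row of the following table.

\begin{center}
\begin{tabular}{l|l}
defaults & devices \\ \hline
Poole & formulae \\
normal & circuits \\
arbitrary & nondeterministic circuits
\end{tabular}
\end{center}

The following statements are equivalent.

\begin{enumerate}

\item For every $c$, forgetting from a formula of size at most $n^c$ with $n$
remembered variables is always supported by a theory of size $2^{o(n)}$ over
these variables, with defaults of the given kind.

\item For every $c$, every function of $\ell$ bits with an
$\exists\forall$-definition of size at most $\ell^c$ is computed by a device of
the given kind of size $2^{o(\ell)}$.

\end{enumerate}

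\end{theorem}

\proof Assume the second statement. For $S = \forget(F)$, the function $f_S$
has an $\exists\forall$-definition of size polynomial in $|F|+n$: there are a
set $D$ and a model of $F \cup E \cup D$, every model of this union satisfies
$M$, and $M$ is not empty. Hence, $f_S$ has a device of size $2^{o(n)}$. This
gives $r = o(n)$ and $L = 2^{o(n)}$. Lemma~\ref{poole}, \ref{normal}
or~\ref{reiter} provides the theory.

Assume the first statement, and let $f$ be as in the second. Fix a constant
$b$, let $t = \lceil \ell/b \rceil$, and pad the input of $f$ to $tb$ bits.
Lemma~\ref{encode} encodes $f$ by forgetting from a formula of polynomial size,
with $n = t2^b+1 = \Theta(\ell)$. The result has a theory of size
$2^{o(\ell)}$. By Lemma~\ref{evaluate}, $f$ has a device of size
$2^{\ell/b+o(\ell)}$. Since this holds for every constant $b$, the smallest
device has size $2^{o(\ell)}$.~\qed

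In particular, suppose that some family in $\Sigma^p_2/{\sf poly}$ needs
nondeterministic circuits of size $2^{\Omega(\ell)}$ for infinitely many
$\ell$. Then the default theory of~\cite{Lib22} is optimal in the worst case up
to the constant in the exponent, even for formulae of polynomial size.

\section{Related work}
\label{section-related}

Abductive forgetting, the formula $G(S)$, the table defaults and the use of new
hypotheses are all due to Liberatore~\cite{Lib22}. That article characterizes
when the representations exist, and raises the questions about their size and
about Poole's defaults. Lemma~\ref{poole} also settles expressibility for the
prioritized systems of Brewka~\cite{Bre89} and Nebel~\cite{Neb91} mentioned
there, since Poole's is their case with a single priority level.

The growth caused by consequential forgetting is well studied. Lang, Liberatore
and Marquis~\cite{LLM03} exclude equivalent formulae of polynomial size under a
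complexity assumption. Liberatore gives exponential examples for definite Horn
formulae~\cite{Lib20b} and studies the complexity of deciding the size after
forgetting~\cite{Lib20a}. Superpolynomial growth in that setting requires many
forgotten variables, and disappears when auxiliary variables are allowed.
Theorems~\ref{clauses} and~\ref{variables} need a single forgotten variable,
and the second allows auxiliary ones.

The counting in Section~\ref{section-clauses} follows a known pattern: a
conjunction of conditions on separate blocks has many isolated models, each
needing its own term. Miltersen, Radhakrishnan and Wegener~\cite{MRW05} prove
bounds of the form $2^{(1-o(1))n}$ for converting CNF to DNF. The good sets are
products of the constant-weight codes of Graham and Sloane~\cite{GS80}.
Lemma~\ref{kadin} is a nonuniform version of the easy/hard argument of
Kadin~\cite{Kad88}, later refined by Chang and Kadin~\cite{CK96}. What is added
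in both cases is the formula that realizes the hard behavior by forgetting,
while keeping the result supported.

Comparing the succinctness of logics through nonuniform complexity goes back to
Gogic et al.~\cite{GKPS95} and Cadoli et al.~\cite{CDLS00}. Lifschitz and
Razborov~\cite{LR06} use the presumed gap between circuits and formulae to
separate logic programs from formulae over the same atoms. These separations
rest on a difference in the complexity of reasoning. Here, arbitrary default
theories are as hard to reason with as forgetting, and their lower bound comes
from the restriction of the alphabet.

\section{Conclusions}
\label{section-conclusions}

That a formula supports abductive forgetting says little about whether it can
be written down. One forgotten variable may already make enumeration nearly
optimal among sets of clauses over the remembered variables. Auxiliary
variables give polynomial size in general only if the polynomial hierarchy
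collapses. Default logic does better when the forgotten variables are few and
the manifestation is one. Under nonuniform NETH, it still pays exponentially in
their number.

Theorem~\ref{clauses} is the only unconditional lower bound in this article.
The equivalences in Theorems~\ref{variables} and~\ref{default-n} show that
removing the assumptions from the corresponding bounds amounts to proving new
circuit lower bounds.

Two questions remain. The first is whether the noncollapse of the polynomial
hierarchy is enough to exclude polynomial size for arbitrary default theories,
as it is for normal ones. The second is whether size $2^{O(k)}\poly(|F|+n)$ is
achievable with any number of manifestations.

\end{document}
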